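# Active Regression over Convex Classes: A Sharp Threshold at $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing queries sequentially speeds up regression for some function classes, such as piecewise constant functions, and gives no faster rate for others, such as Hölder balls. These facts have been established one class at a time. We ask how much active learning can gain on an *arbitrary convex class* of bounded functions, observed in Gaussian noise through $M$ possible queries. Our first and main result is that, whenever an active learner attains $L_2$-error $n^{-\alpha}$ with $\alpha\ge1/4$, a design chosen before any label is seen attains the same rate, up to powers of $\log(Mn)$. For translation-invariant classes, uniform random sampling suffices. We then determine the largest possible gain at every slower rate. If active learning needs $\varepsilon^{-a}$ labels, then non-adaptive learning needs at most $\varepsilon^{-a}$ for $a\le4$, $\varepsilon^{-(2a-4)}$ for $4\le a\le6$, and $\varepsilon^{-(a+2)}$ for $a\ge6$, up to logarithms. These exponents cannot be improved. We also find the sharp exponents for arbitrary linear targets under Euclidean loss. The proof uses Gaussian hypercontractivity to merge instances that defeat individual designs into one family that defeats every active learner. Finally, we show that the dependence on $\log M$ cannot be removed.

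## 1 Introduction

When labels are expensive, it is natural to let earlier labels decide which one to buy next. This requires a sequential experiment, which is slower and harder to run than a single batch. It is therefore useful to know in advance whether a model class can reward the effort.

In nonparametric regression, the answer is known for particular classes. Active learning does not improve the minimax rate on Hölder balls, but it does for piecewise constant functions, where queries can be concentrated near a boundary (Korostelev, 1999; Castro et al., 2005). The first class is convex and the second is not. However, the usual negative results do not follow from convexity alone. They rely on an explicit family of small bumps spread over the domain, and a general convex class comes with no such family. With exact observations, convexity is even known to permit polynomial gains (Heinrich, 2023; Kunsch et al., 2023). This leaves the following question:

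> *With noisy labels, how much can active learning improve on the best non-adaptive design, if all we know about the function class is that it is convex?*

We study a bounded convex class $F$ of functions on $M$ possible queries. The learner must estimate a linear image $Sf$ of the unknown $f\in F$ under Euclidean loss, and $L_2(\mu)$ regression is the main example. For regression, a standard entropy argument shows that giving up adaptivity multiplies the number of labels by at most order $\varepsilon^{-2}$. We know of no better general bound.

**Contributions.** We determine the largest gain, up to logarithmic factors, at every polynomial rate.

*(a) No gain at rates $n^{-1/4}$ and faster.* We bound the non-adaptive minimax error in terms of the active minimax errors, for every convex class and every linear target. As a consequence, every active rate $n^{-\alpha}$ with $\alpha\ge1/4$ is attained without adaptivity, up to logarithms (**Section 3**).

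*(b) Sharp exponents at slower rates.* Suppose that active learning reaches every accuracy $\varepsilon$ with $O(\varepsilon^{-a})$ labels. Then the worst possible non-adaptive label complexity is $\varepsilon^{-b}$, up to logarithms, with $b$ as in Table 1 (**Sections 3 and 4.1**).

| | $2\le a\le4$ | $4<a<6$ | $a\ge6$ |
|---|---|---|---|
| Regression, $b_{\rm reg}(a)$ | $a$ | $2a-4$ | $a+2$ |
| Any linear target, $b_{\rm lin}(a)$ | $a$ | $2a/(6-a)$ | $\infty$ |

*Table 1: The worst non-adaptive exponent as a function of the active exponent $a$.*

*(c) The role of the query set.* If exponentially many distinct queries are available, polynomial gains occur for every $a\in(2,4]$ as well. Some power of $\log M$ is therefore necessary in our bounds (**Section 4.2**).

**Related Work.** The closest statistical results are the lower bounds for active learners on specific classes: Castro et al. (2005) for Hölder balls, and Arias-Castro et al. (2013) for sparse vectors. Simchowitz et al. (2018) obtain function-dependent gains for convex regression in the supremum norm. Plaskota (1996) observed that an adaptive learner can use the noise as a source of randomness, so we let all learners randomize. For a fixed design and a loss equal to the design norm, minimax rates are governed by local entropy (Le Cam, 1973; Yang and Barron, 1999; Neykov, 2023). Our upper bound needs a version in which the two norms differ.

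The noiseless question is the *adaption problem* of information-based complexity. For exact linear measurements and Hilbert-valued targets, Krieg et al. (2024, 2026) bound the gain in the rate exponent by $1/2$, and Kunsch et al. (2023) show that this is attained. Krieg et al. (2024) single out the case of function evaluations as an open problem. We treat noisy function evaluations, where the answer takes a different form: the gain vanishes over a whole range of rates.

## 2 Problem Setting

Let $\mathcal X$ be a set of $M$ possible queries, such as an unlabeled pool or a grid. The unknown function $f$ lies in a known nonempty closed convex set $F\subseteq[-1,1]^{\mathcal X}$. In round $t$, the learner chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\zeta_t$, where the $\zeta_t$ are independent standard Gaussians. After $n$ rounds it outputs an estimate $\hat S$ of $Sf$, where $S$ is a known linear map from $\mathbb R^{\mathcal X}$ to a Euclidean space $H$.

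A *design* is a probability distribution $\xi$ on $\mathcal X$, and we write $\|h\|_\xi^2=\sum_x\xi(x)h(x)^2$. The problem is a *regression problem* if $\|Sh\|=\|h\|_\mu$ for some design $\mu$. It is *homogeneous* if a transitive group of permutations of $\mathcal X$ preserves both $F$ and the seminorm $h\mapsto\|Sh\|$.

**Definition 2.1 (Minimax Errors and Label Complexities).** All learners may randomize. An *active* learner may choose $x_t$ using the earlier labels. A *non-adaptive* learner chooses all queries before seeing any label. A *passive* learner receives independent uniform queries. For $\bullet\in\{\rm act,non,pas\}$, let

$$
e_\bullet(n)=\inf_{\text{learners}}\ \sup_{f\in F}\big(\mathbb E_f\|\hat S-Sf\|^2\big)^{1/2},\qquad n_\bullet(\varepsilon)=\min\{n\ge0:e_\bullet(n)\le\varepsilon\}.
$$

**Discussion.** We assume neither symmetry nor smoothness of $F$. The map $S$ need not be related to the queries, so the model includes covariate shift and linear inverse problems.

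Any other fixed noise level changes the label complexities by constant factors, since a learner can repeat queries or add noise. The finiteness of $\mathcal X$ enters only through $\log M$, which lets us treat continuous domains by discretization.

## 3 Non-Adaptive Designs and Their Error Rates

Our main result says that non-adaptive learning keeps up with active learning at budget $N$, provided the active error continues to fall at least as fast as $n^{-1/4}$ over a polynomial range of larger budgets.

**Theorem 3.1 (Removing Adaptivity).** *There is an absolute constant $C$ such that the following holds. Let $N\ge1$ be an integer, let $\varepsilon>0$, and set $L=\log(2MN)$. Let $R=N$; for a regression problem, one may instead take $R=\min\{N,\lceil\varepsilon^{-2}\rceil\}$. If*

$$
e_{\rm act}(r^2N)\le\frac{\varepsilon}{\sqrt r}\qquad\text{for }r=1,\dots,R,\tag{1}
$$

*then*

$$
e_{\rm non}\big(\lceil CL^4N\rceil\big)\le CL^{7/2}\varepsilon .
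$$

*If the problem is homogeneous, the same bound holds for $e_{\rm pas}$.*

In particular, every problem satisfies

$$
N^{1/4}\,e_{\rm non}\big(\lceil CL^4N\rceil\big)\ \le\ CL^{7/2}\max_{N\le n\le N^3}n^{1/4}\,e_{\rm act}(n).
$$

*Proof sketch.* Suppose that every design is defeated by a packing: $2^m$ functions with well-separated targets that are close in the design norm. By duality, some random packing has small second moments at every query, on average. This does not yet defeat an active learner, which may discover the packing and query where its members differ most.

We therefore draw many packings and average one member of each. The members are selected by weakly correlated Gaussian vectors. The correlation keeps the Gaussian width of the set of averages large, while hypercontractivity keeps the second moments small at all queries simultaneously. Maurey's sampling argument then bounds the supremum-norm entropy of the averages, which limits what any active learner can discover. Combined with (1), Fano's and Dudley's inequalities force the width to be small, a contradiction.

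Hence, for each $m$, some design admits no such packing. We use these designs in turn, each time halving a bound on the entropy of an approximate description of $Sf$. Appendices B and C give the full proof. ∎

The theorem yields the upper bounds in Table 1. Both corollaries below are proved in Appendix D.

**Corollary 3.2 (Label Complexity).** *Suppose that $n_{\rm act}(\eta)\le A\eta^{-a}$ for all $\eta\in(0,1]$, where $a\ge2$. Let $b=b_{\rm reg}(a)$ for a regression problem and $b=b_{\rm lin}(a)$ otherwise. If $b<\infty$, there is a constant $C=C(A,a)$ such that*

$$
n_{\rm non}(\varepsilon)\le C\varepsilon^{-b}\log^C(2M/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1/2].
$$

**Corollary 3.3 (Continuous Domains).** *Let $F$ be a convex class of measurable functions $[0,1]^d\to[-1,1]$, with loss $L_2(\mu)$ and queries allowed anywhere. Suppose that $e_{\rm act}(n)=O(n^{-\alpha})$ for some $\alpha\ge1/4$.*

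1. *If $F$ is uniformly Hölder continuous with some positive exponent, then $e_{\rm non}(n)=O(n^{-\alpha}\log^{4\alpha+7/2}n)$.*
2. *Suppose instead that the domain is the torus, $\mu$ is uniform, and $F$ is closed under translations and under convolution with probability densities. If $\sup_{f\in F}\|f(\cdot+h)-f\|_{L_2}=O(|h|^\beta)$ for some $\beta>0$, then the same bound holds for $e_{\rm pas}(n)$.*

Two remarks help to interpret these results.

**(1) The regularity assumption does not set the rate.** The Hölder exponent and $\beta$ affect only the constants. They may be arbitrarily small, and they need not be the reason why $F$ can be learned quickly. The second part also allows discontinuous functions, such as those of bounded variation.

**(2) Several budgets must be compared.** The case $r=1$ of (1) is not sufficient. In the construction of Appendix E.2, an active learner reaches any fixed relative accuracy with $O(\log^2M)$ labels, while a non-adaptive learner needs order $M$. Convexity forces the active learner to pay for this advantage at a finer accuracy.

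## 4 Lower Bounds for Non-Adaptive Designs

### 4.1 Sharpness of the Exponents

We first show that polynomial gains appear as soon as $a>4$, and that they can be as large as Corollary 3.2 allows. All constants in this section depend only on $a$.

**Theorem 4.1 (Matching Lower Bounds).** *For each $a>4$, there are constants $A,c>0$ with the following property. Each of the problems below exists for arbitrarily small $\varepsilon$, and satisfies $n_{\rm act}(\eta)\le A\eta^{-a}$ for all $\eta\in(0,1]$.*

1. *A homogeneous regression problem with $F=-F$, $M\le{\rm poly}(1/\varepsilon)$, and $n_{\rm non}(\varepsilon)\ge c\,\varepsilon^{-b_{\rm reg}(a)}$.*
2. *A problem with $n_{\rm non}(\varepsilon)\ge M/6$, where $M\asymp\big(\varepsilon^{-a}/\log^2(1/\varepsilon)\big)^{2/(6-a)}$ if $a<6$, and $\log M\asymp\varepsilon^{-a/2}$ if $a\ge6$.*

*Proof sketch.* Split the domain into blocks whose amplitudes sum to at most one. An active learner finds the few blocks with large amplitude and spends its remaining labels there. A non-adaptive learner must cover all blocks. In the first example the large blocks are found by a pilot sample, and in the second by searching a binary tree. See Appendix E. ∎

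### 4.2 Necessity of the Dependence on $M$

**Theorem 4.2 (Large Query Sets).** *For each $a\in(2,4]$, there are constants $A,c>0$ such that, for arbitrarily small $\varepsilon$, some regression problem has $\log M\le{\rm poly}(1/\varepsilon)$ and*

$$
n_{\rm act}(\eta)\le A\eta^{-a}\ \text{ for all }\eta\in(0,1],\qquad n_{\rm non}(\varepsilon)\ge c\,\varepsilon^{-a-(a-2)^2/10}.
$$

*Proof sketch.* The target is the mean of a distribution on a hypercube. It can be measured directly, but with a weak signal. The contribution of a small subset of the cube can be measured with a strong signal. An active learner uses a few weak measurements to build a small subset that accounts for most of the mean. A subset chosen in advance is unlikely to do so. See Appendix F. ∎

### 4.3 Where the Threshold Comes From

The following calculation is only intuition, but it predicts the exponent. Average $r$ unrelated hard instances. Typical distances between targets shrink by a factor $\sqrt r$. The number of unknown bits grows by a factor $r$, and the signal energy at each query shrinks by a factor $r$. Thus dividing the error by $\sqrt r$ should cost $r^2$ times as many labels, which is the rate $n^{-1/4}$.

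Averaging also smooths out the peaks that an active learner exploits. If the active rate is $n^{-1/4}$ or faster, the averaged instance is at least as hard as the original, relative to that rate. The peaks can then be removed at no cost. At slower rates averaging has a price, and Table 1 records it.

A class with metric entropy of order $\varepsilon^{-p}$ has passive rate $n^{-1/(2+p)}$. Our threshold is therefore the familiar Donsker boundary $p=2$. The same boundary appears in the comparison of entropy and volume for convex sets by Milman and Pisier (1987).

## 5 Conclusion and Future Work

For bounded convex classes with polynomially many possible queries, active learning cannot improve a rate of $n^{-1/4}$ or faster by more than logarithmic factors. At slower rates it can gain a polynomial factor, and we have found the largest such factor for regression and for general linear targets.

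Several questions remain. Our designs come from duality, and we do not give an efficient way to compute them. We have not optimized the powers of $\log(MN)$. The results concern worst-case error, so they leave room for gains on individual functions. Finally, the proof uses Euclidean loss, and the corresponding thresholds for $L_p$ losses are open.

## Appendix A: Preliminaries

Logarithms are natural, and $G$ denotes a standard Gaussian vector in $H$. For a finite set $W\subset H$, let $w(W)=\mathbb E\max_{z\in W}\langle G,z\rangle$. Let $P(W,\eta)$ be the largest size of a subset of $W$ whose pairwise distances exceed $\eta$.

We use the following standard results. For (T1) and (T2), see Vershynin (2018, Chapters 7–8). For (T4) and (T5), see Boucheron et al. (2013, Chapters 2 and 4).

**(T1) Sudakov's inequality and Gaussian maxima.** If the points of $W$ are at distance at least $\gamma$ from each other, then $w(W)\ge c\gamma\sqrt{\log|W|}$. For any finite $W$, we have $\mathbb E\max_{z\in W}\langle G,z\rangle^2\le C\log(2|W|)\max_{z\in W}\|z\|^2$.

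**(T2) Dudley's inequality.** If $0\in W$ and all points of $W$ have norm at most $\varrho$, then $w(W)\le C\int_0^\varrho\sqrt{\log P(W,\eta)}\,d\eta$.

**(T3) Hypercontractivity (Nelson, 1973).** Let $U_\rho q(g)=\mathbb E\,q(\rho g+\sqrt{1-\rho^2}\,G)$. If $1<p\le p'$ and $\rho^2\le(p-1)/(p'-1)$, then $\|U_\rho q\|_{p'}\le\|q\|_p$ under the standard Gaussian measure.

**(T4) Bernstein's inequality.** Take $r$ i.i.d. variables with variance at most $u$, each within $\tau$ of its mean. With probability at least $1-2e^{-t}$, their average is within $\sqrt{2ut/r}+\tau t/(3r)$ of the mean.

**(T5) Transportation inequality.** If $y$ is sub-Gaussian with variance proxy $\sigma^2$ under $\mathbb P$, then $(\mathbb E_{\mathbb Q}y-\mathbb E_{\mathbb P}y)^2\le2\sigma^2\,{\rm KL}(\mathbb Q\|\mathbb P)$ for every $\mathbb Q$.

By the chain rule, the laws of any learner's transcript under two functions $f,g$ satisfy

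$$
{\rm KL}(\mathbb P_f\|\mathbb P_g)=\tfrac12\sum_{t\le n}\mathbb E_f\big(f(x_t)-g(x_t)\big)^2\le\tfrac n2\|f-g\|_\infty^2.\tag{2}
$$

The next lemma is the only fact about active learners that the proof of Theorem 3.1 uses.

**Lemma A.1.** *Let $F_0\subseteq F$ be finite, with $\|Sf-Sg\|>4e_{\rm act}(n)$ for all distinct $f,g\in F_0$. If $F_0$ is covered by $J$ supremum-norm balls of radius $\delta$, with arbitrary centers, then $\log|F_0|\le\log J+5n\delta^2$.*

*Proof.* It suffices to treat one ball containing $p\ge2$ points of $F_0$. Choose a learner with error at most $e'>0$, where $4e'$ is smaller than all the pairwise target distances. By Markov's inequality, rounding its output to the nearest target identifies each point with probability at least $3/4$.

Under the uniform prior on these $p$ points, (2) with $g$ the center of the ball bounds the mutual information by $n\delta^2/2$. Fano's inequality gives
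$$
\tfrac34\log p\le n\delta^2/2+\log2.
$$
The laws under two of the points have total variation distance at least $1/2$. By (2) and Pinsker's inequality, this distance is at most $\sqrt n\,\delta$, so $n\delta^2\ge1/4$. Hence $\log p\le(\frac23+\frac{16}3\log2)\,n\delta^2\le5n\delta^2$. ∎

## Appendix B: Construction of the Designs

Throughout Appendices B and C, assume (1). We use absolute constants $C_1,C_2\ge1$ and $L_0\ge8$, chosen in this order. Unnamed constants in this appendix do not depend on them.

We replace $L$ by $\max\{L_0,\log(2MN)\}$, which affects only the constant in Theorem 3.1. Set

$$
\gamma=C_2L^{5/2}\varepsilon,\qquad v_m=\frac{m}{C_1L^2N}\quad(m=1,2,\dots).
$$

We take $L_0$ large enough that $2C_1L^2\le e^L$. Then $2M\le e^L$ and $2/v_m\le e^{2L}$.

An *$m$-packing* is a tuple $T=(f_1,\dots,f_K)$ of $K=2^m$ members of $F$ such that

$$
\|S(f_i-f_j)\|\ge\gamma\ \ (i\ne j),\qquad\|S(f_i-f_1)\|\le2\gamma\ \ (\text{all }i).
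$$

It is *hidden from* a design $\xi$ if $\|f_i-f_1\|_\xi^2\le v_m$ for all $i$.

**Proposition B.1.** *For each $m\ge1$ with $v_m\le8$, there is a design $\xi_m$ from which no $m$-packing is hidden. If the problem is homogeneous, $\xi_m$ may be taken uniform.*

We prove this in Sections B.1–B.4. Fix $m$ and write $v=v_m$.

For a regression problem with $v<\gamma^2$, the design $\mu$ works, and $\mu$ is uniform in the homogeneous case. In every remaining case,

$$
vR\ge\frac1{C_1L^2}.\tag{3}
$$

Indeed, this is immediate if $R=N$, and otherwise $vR\ge\gamma^2/\varepsilon^2\ge1$. From now on, suppose that the proposition fails for $m$.

### B.1 A Random Packing with Small Second Moments

For an $m$-packing $T$ and $g\in H$, let $h_T(g)=f_i-f_1$, where $i$ is the first index maximizing $\langle g,Sf_i\rangle$. Define $V_T(x)=\mathbb E[h_T(G)(x)^2]$. If $T$ is hidden from $\xi$, then $\sum_x\xi(x)V_T(x)\le v$.

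We claim that some finitely supported distribution $\pi$ on $m$-packings satisfies

$$
\mathbb E_{T\sim\pi}V_T(x)\le2v\qquad\text{for all }x\in\mathcal X.\tag{4}
$$

Suppose first that every design has a hidden packing. If (4) were impossible, the convex hull of the vectors $V_T$ would be disjoint from the open convex set $\{V:V(x)<2v\text{ for all }x\}$. A separating functional is bounded above on the latter set, so its coefficients are nonnegative. After normalization, it is a design $\xi$ with $\sum_x\xi(x)V_T(x)\ge2v$ for all $T$. This contradicts the existence of a packing hidden from $\xi$.

In the homogeneous case, we know only that some $T$ is hidden from the uniform design. Let $\pi$ be the law of its image under a uniformly random group element. The group preserves the covariance of $(\langle G,Sf_i\rangle)_i$, and hence the law of the maximizing index. By transitivity, $\mathbb E_\pi V(x)=M^{-1}\sum_{x'}V_T(x')\le v$ for every $x$. This proves the claim.

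### B.2 A Set of Averages with Large Gaussian Width

Let $k=\lceil L/v\rceil$. Then $k\le2L/v\le e^{3L}$. Given $m$-packings $T_j=(f_{j,1},\dots,f_{j,K})$ for $j=1,\dots,k$, put $h_{j,i}=f_{j,i}-f_{j,1}$ and $f^0=\frac1k\sum_jf_{j,1}$. Define

$$
\mathcal A=\Big\{\frac1k\sum_{j=1}^kh_{j,i_j}\ :\ i_1,\dots,i_k\in[K],\quad\frac1k\sum_{j=1}^kh_{j,i_j}(x)^2\le100v\ \text{ for all }x\Big\}.
$$

Then $0\in\mathcal A$, $|\mathcal A|\le2^{km}$, and $\|Sh\|\le2\gamma$ for $h\in\mathcal A$. By convexity, $f^0+\mathcal A\subseteq F$.

**Lemma B.2.** *The packings can be chosen so that $w(S\mathcal A)\ge c\gamma\sqrt m/L$.*

*Proof.* Draw $T_1,\dots,T_k$ from $\pi$, and draw standard Gaussian vectors $G,G_1',\dots,G_k'$, all independently. With $\rho=1/(2L)$, set

$$
G_j=\rho G+\sqrt{1-\rho^2}\,G_j',\qquad Z_j=h_{T_j}(G_j),\qquad\bar Z=\frac1k\sum_jZ_j.
$$

Let $\mathcal E$ be the event that $\frac1k\sum_jZ_j(x)^2\le100v$ for all $x$. On this event, $\bar Z\in\mathcal A$.

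*Step 1: $\mathcal E$ is likely.* Fix $x$ and let $q(g)=\mathbb E_{T\sim\pi}[h_T(g)(x)^2]$. Then $0\le q\le4$, and $\mathbb Eq(G)\le2v$ by (4). For $p=1+1/L$,

$$
\|q\|_p\le4^{1-1/p}(2v)^{1/p}=2v\,(2/v)^{1-1/p}\le2e^2v.
$$

Apply (T3) with $p'=1+4L$, followed by Markov's inequality. With probability at least $1-e^{-4L}$, we get $U_\rho q(G)\le2e^3v\le41v$.

Given $G$, the variables $Z_j(x)^2\in[0,4]$ are i.i.d. with mean $U_\rho q(G)$. When this mean is at most $41v$, the inequality $e^z\le1+(e-1)z$ on $[0,1]$ gives $\mathbb E[e^{Z_j(x)^2/4}\mid G]\le e^{18v}$. Therefore

$$
\mathbb P\Big(\sum_jZ_j(x)^2>100kv\ \Big|\ G\Big)\le e^{-25kv+18kv}\le e^{-7L}.
$$

A union bound over $x$ yields $\mathbb P(\mathcal E^c)\le2Me^{-4L}\le e^{-3L}$.

*Step 2: $S\bar Z$ is correlated with $G$.* Since $\mathbb E[G\mid T_j,G_j]=\rho G_j$, (T1) gives

$$
\mathbb E\langle G,SZ_j\rangle=\rho\,\mathbb E\max_i\langle G_j,Sh_{j,i}\rangle\ge c\rho\gamma\sqrt m.
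$$

Also $|\langle G,SZ_j\rangle|\le\max_i|\langle G,Sh_{j,i}\rangle|$, and $T_j$ is independent of $G$. By (T1) and Jensen's inequality, $\mathbb E\langle G,S\bar Z\rangle^2\le C\gamma^2m$.

*Step 3: conclusion.* The set $\mathcal A$ is independent of $G$ and contains $0$. By Cauchy–Schwarz,

$$
\mathbb E\,w(S\mathcal A)\ge\mathbb E\big[\langle G,S\bar Z\rangle\mathbf 1_{\mathcal E}\big]\ge\frac{c\gamma\sqrt m}{2L}-C\gamma\sqrt m\,e^{-3L/2}.
$$

For $L_0$ large, the second term is at most half of the first. Some realization of $T_1,\dots,T_k$ attains at least the expectation. ∎

Fix such packings for the rest of the proof.

### B.3 The Averages Have Small Supremum-Norm Entropy

The next argument is Maurey's empirical method (Pisier, 1981), with truncation.

**Lemma B.3.** *Every $h\in\mathcal A$ satisfies $\|h\|_\infty\le10\sqrt v$. For each integer $r\ge1$, the set $\mathcal A$ is covered by at most $e^{4rmL}$ supremum-norm balls of radius $50\sqrt{vL/r}$.*

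*Proof.* The first claim follows from Cauchy–Schwarz.

For the second, let $u=100v$ and $\tau=\sqrt{ur/L}$. Let $\tilde h_{j,i}$ be $h_{j,i}$ clipped pointwise to $[-\tau,\tau]$. Fix $h=\frac1k\sum_jh_{j,i_j}$ with indices as in the definition of $\mathcal A$. Clipping changes a number $z$ by at most $z^2/\tau$, so

$$
\Big\|h-\frac1k\sum_j\tilde h_{j,i_j}\Big\|_\infty\le\frac u\tau=\sqrt{uL/r}.
$$

Now average $\tilde h_{j,i_j}$ over $r$ independent uniform indices $j$. At each $x$, the summands have variance at most $u$ and lie within $2\tau$ of their mean. By (T4) with $t=2L$, the average is within $(2+\frac43)\sqrt{uL/r}$ of its mean at every $x$, except with probability at most $2Me^{-2L}<1$.

Thus $h$ is within $5\sqrt{uL/r}$ of an average of $r$ functions $\tilde h_{j,i}$. There are at most $(kK)^r\le e^{4rmL}$ such averages. ∎

### B.4 Completing the Proof of Proposition B.1

We bound $P(\eta)=P(S\mathcal A,\eta)$ in three ranges, applying Lemma A.1 to subsets of $f^0+\mathcal A$.

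**Case I: $\eta\ge4\varepsilon$.** Use $n=N$ and one ball of radius $10\sqrt v$. By (1) with $r=1$,
$$
\log P(\eta)\le500Nv=\frac{500m}{C_1L^2}.
$$

**Case II: $4\varepsilon/\sqrt R\le\eta<4\varepsilon$.** Let $r=\lceil(4\varepsilon/\eta)^2\rceil\le R$. By (1), $\eta\ge4e_{\rm act}(r^2N)$. Lemmas A.1 and B.3, together with $Nv\le m$, give
$$
\log P(\eta)\le4rmL+5r^2N\cdot\frac{2500vL}{r}\le CrmL\le\frac{C'mL\varepsilon^2}{\eta^2}.
$$

**Case III: $\eta<4\varepsilon/\sqrt R$.** By (3),
$$
\log P(\eta)\le km\le\frac{2Lm}{v}\le2C_1L^3Rm.
$$

Insert these bounds into (T2), and use $\log R\le L$. With Lemma B.2, we obtain

$$
\frac{c\gamma\sqrt m}{L}\le w(S\mathcal A)\le\frac{C\gamma\sqrt m}{\sqrt{C_1}\,L}+C\sqrt{C_1}\,L^{3/2}\varepsilon\sqrt m.
$$

Choose $C_1$ so that the first term on the right is at most half of the left side. Then $\gamma\le(2C\sqrt{C_1}/c)\,L^{5/2}\varepsilon$. This contradicts the definition of $\gamma$ once $C_2>2C\sqrt{C_1}/c$. ∎

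### B.5 From Packings to Covers

**Lemma B.4.** *Let $\xi_m$ be as in Proposition B.1. Let $E\subseteq F$ be convex, with $\|f-g\|_{\xi_m}^2\le v_m$ for all $f,g\in E$. Then $S(E)$ is covered by at most $2^{2mL}$ balls of radius $\gamma$. If $m=1$, then $S(E)$ has diameter at most $\gamma$.*

*Proof.* We first bound the diameter of $S(F)$. For $f,g\in F$ and $t=1/(8\sqrt N)$, the points $f$ and $f+t(g-f)$ lie in a supremum-norm ball of radius $1/(4\sqrt N)$. Since $5/16<\log2$, Lemma A.1 gives $t\|S(g-f)\|\le4\varepsilon$. The diameter is therefore at most $32\sqrt N\varepsilon\le2^s\gamma$, where $s=\lceil\log_2(32\sqrt N)\rceil\le2L$.

Fix $f_1\in E$ and an integer $j\ge0$. Consider the part of $S(E)$ within distance $2^{j+1}\gamma$ of $Sf_1$. It cannot contain $2^m$ points, including $Sf_1$, at pairwise distances at least $2^j\gamma$. Otherwise, contracting their preimages in $E$ toward $f_1$ by the factor $2^{-j}$ would give an $m$-packing hidden from $\xi_m$.

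A maximal separated set containing $Sf_1$ thus covers this part by fewer than $2^m$ balls of radius $2^j\gamma$, centered in $S(E)$. Applying this for $j=s-1,\dots,0$ gives the required cover.

For $m=1$, two targets at distance at least $\gamma$ could be contracted to distance exactly $\gamma$, giving a hidden $1$-packing. ∎

## Appendix C: Proof of Theorem 3.1: Removing Adaptivity

### C.1 Two Bayesian Lemmas

**Lemma C.1.** *Suppose that, for every finitely supported prior on $F$, some non-adaptive learner with $n$ queries and outputs in $S(F)$ has Bayes mean squared error at most $\beta^2$. Then $e_{\rm non}(n)\le\beta$. The same statement holds for passive learners.*

*Proof.* Fix a finite set $F_0\subseteq F$ and $\delta>0$. The risk vectors of these learners form a convex subset of $\mathbb R^{F_0}$, because learners may randomize. The separation argument of Section B.1 gives a learner with risk below $\beta^2+\delta$ at every point of $F_0$.

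Let $\Delta$ be the diameter of $S(F)$. By (2) and Pinsker's inequality, the risks of any such learner at $f,g\in F$ differ by at most $\Delta^2\sqrt n\|f-g\|_\infty/2+2\Delta\|S(f-g)\|$. Take $F_0$ to be an arbitrarily fine net of $F$, and let $\delta\to0$. ∎

Now let $f$ have a finitely supported prior. Let $Y$ be the data collected so far, and let $Q$ be a discrete function of $(f,Y)$. We think of $Q$ as a hint that the learner does not see. Write $\mathsf H$ for Shannon entropy.

The next lemma uses the relation between information gain and the variance of posterior means, as in Russo and Van Roy (2016).

**Lemma C.2.** *For any design $\xi$ and integer $n_1\ge1$, one can extend $Y$ to $Y'$ by a deterministic number, less than $n_1$, of labeled queries drawn independently from $\xi$, so that*

$$
\mathbb E\big\|\mathbb E[f\mid Y',Q]-\mathbb E[f\mid Y']\big\|_\xi^2\le\frac{4\,\mathsf H(Q\mid Y)}{n_1}.
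$$

*Proof.* Let $O_t=(x_t,y_t)$ be the new observations. The chain rule gives
$$
\sum_{t\le n_1}I(Q;O_t\mid Y,O_{<t})\le\mathsf H(Q\mid Y).
$$
Choose $t$ with the smallest summand, and set $Y'=(Y,O_{<t})$.

The query $x_t$ is independent of $(f,Y',Q)$. Given $(Y',x_t)$, the label $y_t$ is the sum of a $[-1,1]$-valued variable and an independent standard Gaussian, so it has variance proxy $2$. Apply (T5) to its conditional laws with and without $Q$, and take expectations. This bounds the left side by $4I(Q;O_t\mid Y')$. ∎

### C.2 Shortening the Hint

Fix a finitely supported prior, and define
$$
D(Y,Q)=\big(\mathbb E\|Sf-\mathbb E[Sf\mid Y,Q]\|^2\big)^{1/2}.
$$
Let $m_0$ be the smallest power of two with $v_{m_0}\ge4$. Then $m_0\ge2$, $v_{m_0}<8$, and $\log_2m_0\le4L$. Put $n_1=\lceil256C_1L^3N\rceil$.

**Initialization.** Lemma B.4 applies with $m=m_0$ and $E=F$. Start with no data, and let $Q$ index a ball of the resulting cover that contains $Sf$. Then $\mathsf H(Q)\le2m_0L$ and $D\le\gamma$.

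**One stage.** We run stages $m=m_0/2,m_0/4,\dots,1$. Suppose that $\mathsf H(Q\mid Y)\le4mL$ at the start of stage $m$. Apply Lemma C.2 with $\xi_m$ to obtain $Y'$, and let $\bar f=\mathbb E[f\mid Y',Q]$. Both $\bar f$ and $\mathbb E[f\mid Y']$ belong to $F$, and

$$
\mathbb E\|\bar f-\mathbb E[f\mid Y']\|_{\xi_m}^2\le\frac{16mL}{n_1}\le\frac{v_m}{16}.
$$

Round $\mathbb E[f\mid Y']$ to a point $g$ of a fixed finite $(\sqrt{v_m}/4)$-net of $F$ in the supremum norm. Then $g\in F$ is a function of $Y'$, and $\mathbb E\|\bar f-g\|_{\xi_m}^2\le v_m/4$. For each of the finitely many values of $g$, fix the cover of $S(E_g)$ given by Lemma B.4, where

$$
E_g=\{f'\in F:\|f'-g\|_{\xi_m}\le\sqrt{v_m}/2\}.
$$

Let $\lambda=1+\lfloor2\|\bar f-g\|_{\xi_m}/\sqrt{v_m}\rfloor$. Then $(\mathbb E\lambda^2)^{1/2}\le2$, and $g+(\bar f-g)/\lambda\in E_g$ by convexity. Let $U$ index a ball of the cover that contains the target of this point, and let $z_U$ be its center. Multiplying by $\lambda$ gives

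$$
\big\|S\bar f-\big(Sg+\lambda(z_U-Sg)\big)\big\|\le\lambda\gamma.
$$

Define the new hint $Q'=(\lambda,U)$. The approximation to $S\bar f$ above is a function of $(Y',Q')$. Since $Y'$ extends $Y$, we also have $\mathbb E\|Sf-S\bar f\|^2\le D(Y,Q)^2$. Hence

$$
D(Y',Q')\le D(Y,Q)+2\gamma.
$$

Comparing the law of $\lambda$ with the distribution $(2^{-j})_{j\ge1}$ gives $\mathsf H(\lambda)\le(\log2)\,\mathbb E\lambda\le2\log2$. Therefore
$$
\mathsf H(Q'\mid Y')\le(2mL+2)\log2\le2mL,
$$
which is the bound needed at the start of stage $m/2$.

**The last stage.** When $m=1$, the set $S(E_g)$ has diameter at most $\gamma$, so $\|S\bar f-Sg\|\le\lambda\gamma$. The learner outputs $Sg$, which depends only on the data. Its root mean squared error is at most

$$
\gamma+2\gamma\log_2m_0\le9L\gamma=9C_2L^{7/2}\varepsilon.
$$

The learner makes at most $4Ln_1=O(L^4N)$ queries. Their number and their distributions depend on the prior but not on any label. In the homogeneous case, they are all independent and uniform. Lemma C.1 completes the proof. ∎

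## Appendix D: Proofs of the Corollaries

### D.1 Proof of Corollary 3.2: Label Complexity

Condition (1) holds at accuracy $\eta\le1$ whenever $N\ge A\eta^{-a}r^{a/2-2}$ for all $r\le R$. It suffices to take:

- $N=\lceil A\eta^{-a}\rceil$, if $a\le4$;
- $N=\lceil A\eta^{-a}\lceil\eta^{-2}\rceil^{a/2-2}\rceil=O(\eta^{-(2a-4)})$, for regression with $4<a<6$;
- $N=\lceil(A\eta^{-a})^{2/(6-a)}\rceil$, for a general target with $4<a<6$.

Apply Theorem 3.1 with $\eta=\varepsilon/(C'\log^{7/2}(2M/\varepsilon))$. Then $L=O(\log(2M/\varepsilon)+\log C')$, so the resulting error is at most $\varepsilon$ for a large enough $C'=C'(A,a)$. The number of labels has the stated form.

It remains to treat regression with $a\ge6$. Let $\eta=\varepsilon/5$ and $n=n_{\rm act}(\eta)$. By Lemma A.1 with one ball of radius $1$, the class $F$ has a $4\eta$-net in $\|\cdot\|_\mu$ of size at most $e^{5n}$.

For any finitely supported prior, let $Q$ index the net point nearest to $f$. Apply Lemma C.2 with $\xi=\mu$ and $n_1=\lceil20(n+1)/\eta^2\rceil$. The estimate $\mathbb E[f\mid Y']$ has error at most $4\eta+\eta$. Lemma C.1 gives $n_{\rm non}(\varepsilon)=O(\varepsilon^{-a-2})$. ∎

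### D.2 Proof of Corollary 3.3: Continuous Domains

Fix a large $N$, and let $\delta=N^{-\kappa}$ for a sufficiently large constant $\kappa$.

In part 1, set $F'=F$. In part 2, let $F'$ consist of the convolutions of members of $F$ with the uniform density on a cube of side $t$. Choose $t$ polynomially small in $N$, so that convolution changes each function by at most $\delta$ in $L_2$. Then $F'\subseteq F$ is convex, translation invariant, and $O(1/t)$-Lipschitz.

In both parts, there is a regular grid with $M=N^{O(1)}$ cells on each of which every member of $F'$ varies by at most $\delta$. Represent each cell by its lower corner. Let $F''$ be the closure of the set of restrictions of $F'$ to these corners. We identify its members with step functions and keep the loss $L_2(\mu)$. This is a finite regression problem, and in part 2 it is homogeneous.

Take an active learner for $F$, with outputs clipped to $[-1,1]$. Answer each of its queries at the corresponding corner, and project its output onto step functions. By (2), the law of the transcript changes by at most $\sqrt n\,\delta/2$ in total variation. Squared errors are at most $4$, and the risk is continuous on the finite problem. Hence, for $1\le n\le N^3$,

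$$
e_{\rm act}(n;F'')\le e_{\rm act}(n;F)+(2\sqrt n\,\delta)^{1/2}+\delta\le A'n^{-\alpha},
$$

where $A'$ does not depend on $N$. Since $\alpha\ge1/4$, condition (1) holds with $\varepsilon=A'N^{-\alpha}$. Theorem 3.1 gives a learner for $F''$ with $n=O(N\log^4N)$ labels, outputs in $[-1,1]$, and error $O(N^{-\alpha}\log^{7/2}N)$.

In part 1, this learner applies to $F$ with additional error at most $\delta$.

In part 2, the learner is passive, and we give it the cell and label of each uniform sample. Each $f\in F$ is within $2\delta$ in $L_2$ of a member of $F''$. The equality in (2) shows that the corresponding laws of the data differ by at most $\sqrt n\,\delta$ in total variation. The additional error is at most $(4\sqrt n\,\delta)^{1/2}+2\delta=O(N^{-\alpha})$.

Expressing $N$ in terms of $n$ proves both parts. ∎

## Appendix E: Proof of Theorem 4.1: Matching Lower Bounds

### E.1 Regression

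We use a mixed-norm ball and a pilot phase, as Heinrich (2023, 2024) does for exact observations. For a large integer $B$, let $D=\lceil B^{\min\{a-3,\,a/2\}}\rceil$. Take $\mathcal X=[B]\times[D]$ with uniform $\mu$, and

$$
F=\Big\{f:\sum_{i\le B}\max_{j\le D}|f(i,j)|\le1\Big\}.
$$

This class is convex, symmetric, and invariant under cyclic shifts of both coordinates.

**Non-adaptive learners.** Choose one block $i$ uniformly, fill it with independent uniform signs, and set $f=0$ elsewhere. At most $BD/2$ non-adaptive queries leave half of the points unqueried. Even if the block is then revealed, the mean squared error is at least $1/(2B)$. With $\varepsilon=1/(2\sqrt B)$, this gives
$$
n_{\rm non}(\varepsilon)>BD/2\ge c\,\varepsilon^{-\min\{2a-4,\,a+2\}}.
$$

**An active learner.** Let $\sigma_i^2=\frac1D\sum_jf(i,j)^2$, so that $\sum_i\sigma_i\le1$. Fix an integer $1\le k\le B$.

To estimate $\sigma_i^2$, draw $j$ uniformly and multiply two independent averages of $k$ labels at $(i,j)$. The product has mean $\sigma_i^2$ and second moment
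$$
\mathbb E_j\big(f(i,j)^2+1/k\big)^2\le2(\sigma_i^2+k^{-2}).
$$
By Chebyshev's inequality, an average of $32k^2$ independent products is within $\frac12(\sigma_i^2+k^{-2})$ of $\sigma_i^2$ with probability at least $3/4$. Medians of $O(\log B)$ such averages give estimates $\hat\sigma_i^2$ that all have this accuracy, with probability at least $1-B^{-2}$.

Select the blocks with $\hat\sigma_i^2\ge2k^{-2}$, and output zero if there are more than $k$ of them. When the estimates are accurate, selected blocks have $\sigma_i\ge1/k$, so there are at most $k$. Unselected blocks then have $\sigma_i\le\sqrt5/k$.

Query each point of each selected block $k^2$ times. Output the averages, clipped to $[-1,1]$, on these blocks and zero elsewhere. The mean squared error is at most

$$
\frac1B\Big(\frac k{k^2}+\frac{\sqrt5}k\Big)+\frac4{B^2}\le\frac8{kB}.
$$

The number of labels is $O((B\log B+D)k^3)=O(Dk^3)$, because $a>4$.

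**All accuracies.** We check three ranges of $\eta$.

- If $\eta\ge B^{-1/2}$, output zero without querying.
- If $\sqrt8/B\le\eta<B^{-1/2}$, take $k=\lceil8/(\eta^2B)\rceil\le B$. The choice of $D$ gives $Dk^3\le2(kB)^{a/2}=O(\eta^{-a})$.
- If $\eta<\sqrt8/B$, query every point $\lceil\eta^{-2}\rceil$ times. This costs $O(B^{a-2}\eta^{-2})=O(\eta^{-a})$ labels. ∎

### E.2 General Targets

Let $B=2^\ell$ be large. An instance is a pair $(p,z)$, where $p$ is a probability vector on $[B]$ and $|z_i|\le p_i$. There is one query for the mass $p(I)$ of each dyadic interval $I$, and one for each $z_i$. Thus $M=3B-1$, and the class is convex. The target is $\delta z\in\mathbb R^B$, where

$$
\delta^{-a}=\ell^2B^{\max\{3-a/2,\,0\}}.
$$

**Non-adaptive learners.** Put all the mass on a uniform index $i$, and let $z_i$ be a uniform sign. With at most $B/2$ queries, $z_i$ goes unqueried with probability at least $1/2$. The mean squared error is therefore at least $\delta^2/2$. For $\varepsilon=\delta/2$, we get $n_{\rm non}(\varepsilon)>B/2\ge M/6$. The definition of $\delta$ gives the stated size of $M$.

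**An active learner.** Fix an integer $1\le k\le B$, and descend the dyadic tree from the root. Estimate the mass of each child of a retained interval from $O(k^2\ell)$ labels. With probability at least $1-1/B$, all these estimates are accurate to $1/(2k)$. Retain a child if its estimate is at least $3/(2k)$. Stop and output zero if any level retains more than $k$ intervals.

When the estimates are accurate, retained intervals have mass at least $1/k$, so the search does not stop early. Every leaf that is not retained then has $p_i<2/k$.

At each retained leaf, estimate $z_i$ from $k^2$ labels, and estimate the other coordinates by zero. The mean squared error is at most $\delta^2(1/k+2/k+1/B)\le4\delta^2/k$. The number of labels is $O(\ell^2k^3)$.

**All accuracies.** Write $t=\delta^2/\eta^2$.

- If $t\le1$, output zero without querying.
- If $1<t\le B/4$, take $k=\lceil4t\rceil\le B$. Then $\ell^2k^3\le\delta^{-a}k^{a/2}=O(\eta^{-a})$.
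- If $t>B/4$, query every $z_i$ exactly $\lceil Bt\rceil$ times. This costs $O(B^2t)=O(B^{3-a/2}t^{a/2})=O(\eta^{-a})$ labels. ∎

## Appendix F: Proof of Theorem 4.2: Large Query Sets

**Construction.** Let $\kappa=(a-2)/10$, let $\delta>0$ be small, and set $d=\lfloor\delta^{-(a-2)(1+\kappa)}\rfloor$. Call a set $W\subseteq\{-1,1\}^d$ *admissible* if $|W|\le\delta^22^d$ and $W$ is a union of at most $d$ halfspaces $\{\theta:\langle u,\theta\rangle\ge t\}$, with $u\in\{-1,0,1\}^d$ and $t\in[d]$.

An instance is a distribution $\nu$ on $\{-1,1\}^d$. The queries are the indices $i\in[d]$ and the pairs $(W,i)$ with $W$ admissible. Their values are

$$
f(i)=\delta\,\mathbb E_\nu\theta_i,\qquad f(W,i)=\mathbb E_\nu[\theta_i\mathbf 1_W(\theta)].
$$

This class is closed and convex, and $\log M=O(d^2)$. Let $\mu$ be uniform on the queries $i\in[d]$.

**Non-adaptive learners.** Let $\nu$ be the point mass at a uniformly random $\theta$. Every fixed query satisfies $\mathbb Ef(x)^2\le\delta^2$. By the equality in (2) with $g=0$, the data $Y$ from $n$ non-adaptive queries satisfy $I(\theta;Y)\le n\delta^2/2$. By (T5) and the independence of the coordinates of $\theta$,

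$$
\sum_i\mathbb E\big(\mathbb E[\theta_i\mid Y]\big)^2\le2\sum_iI(\theta_i;Y)\le n\delta^2.
$$

The mean squared error is therefore at least $\delta^2(1-n\delta^2/d)$. For $\varepsilon=\delta/2$,
$$
n_{\rm non}(\varepsilon)>\frac d{2\delta^2}\ge c\,\varepsilon^{-a-(a-2)^2/10}.
$$

**An active learner.** If $\eta\ge\delta$, output zero. If $\eta<\delta^{1+\kappa}$, query each $i\in[d]$ exactly $\lceil\eta^{-2}\rceil$ times, using at most $2\eta^{-a}$ labels.

In the remaining range, put $\rho=\eta^2/(7\delta^2)\ge\delta^{2\kappa}/7$, and let
$$
J=\lfloor1/\rho\rfloor+1,\qquad s=\lceil C\rho^{-2}\log(1/\delta)\rceil
$$
for a large constant $C$. For small $\delta$, we have $J\le d$, $s\le d$ and $\delta\le\rho$.

Start with $W=\emptyset$, and define the residual $r_i=f(i)/\delta-f(W,i)=\mathbb E_\nu[\theta_i\mathbf 1_{W^c}]$. Repeat the following steps at most $J$ times.

1. Draw a uniformly random set $I\subseteq[d]$ of size $s$. For each $i\in I$, form an estimate $\hat r_i$ from $O((\rho\delta)^{-2}\log(1/\delta))$ labels.
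2. If $\frac1s\sum_{i\in I}|\hat r_i|\le3\rho$, stop.
3. Otherwise, let $u_i\in\{-1,1\}$ be the sign of $\hat r_i$, and add the halfspace $W'=\{\theta:\sum_{i\in I}u_i\theta_i\ge\lceil\rho s\rceil\}$ to $W$.

By Hoeffding's inequality, the set $W$ always has size at most $Je^{-\rho^2s/2}2^d\le\delta^22^d$, so it is admissible. Gaussian tail bounds and Hoeffding's inequality for sampling without replacement show that, with probability at least $1-\delta$, every round satisfies

$$
\max_{i\in I}|\hat r_i-r_i|\le\rho,\qquad\Big|\frac1s\sum_{i\in I}|r_i|-\frac{\|r\|_1}d\Big|\le\rho.
$$

On this event, a round that does not stop satisfies

$$
2\rho\le\frac1s\sum_{i\in I}u_ir_i=\mathbb E_\nu\Big[\mathbf 1_{W^c}\,\frac1s\sum_{i\in I}u_i\theta_i\Big]\le\nu(W'\setminus W)+\rho.
$$

Thus $\nu(W)$ increases by at least $\rho$, which can happen at most $J-1$ times. The procedure therefore stops at step 2, and at that point $\|r\|_2^2\le\|r\|_1\le5\rho d$.

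Finally, estimate each $f(W,i)$ from $\lceil1/\rho\rceil$ fresh labels, and output $\delta$ times this estimate at $i$. The mean squared error is at most $\delta^2(\rho+5\rho+\delta)\le\eta^2$. The total number of labels is

$$
O\big(\rho^{-5}\delta^{-2}\log^2(1/\delta)+d/\rho\big)=O\Big(\eta^{-2}\big(\delta^{-8\kappa}\log^2(1/\delta)+d\delta^2\big)\Big).
$$

Since $8\kappa<a-2$ and $(a-2)\kappa\le2$, both terms in the inner parentheses are $O(\delta^{-(a-2)})$. As $\eta<\delta$, the total is $O(\eta^{-a})$. ∎
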